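# Resampled convex programs: how many linear programs solve a semidefinite program?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampled convex program replaces infinitely many constraints by $N$ random ones. Its solution satisfies most of the original constraints, but its value can be far from the robust optimum unless $N$ is exponential in the dimension $m$ of the uncertainty. We ask how many sampled programs are needed if the sampling distribution may be revised after each one.

We consider bounded min–max problems in $n$ variables of two types: minimization of the largest eigenvalue of an $m\times m$ matrix, and convex–concave problems with uncertainty in a convex body. For $N$ at least a constant multiple of $n+1$, exponential reweighting with exact sampling and line search reaches accuracy $\varepsilon$ in an expected number of rounds of order $1+\sqrt{m\log N}\,\log(m/\varepsilon)/\log(N/(n+1))$. For eigenvalue problems each round is a linear program, and we prove a lower bound for every scheme that sees the data only through the matrices at its past solutions. In this model, for $n\le m$, $m^2\le N\le e^{m/48}$ and $e^{-\sqrt m}\le\varepsilon\le 1/m$, the optimal number of rounds is $\Theta(\sqrt{m/\log N}\,\log(1/\varepsilon))$. A Gaussian variant handles semidefinite programs in standard form, given a strictly feasible point.

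## 1. Introduction

We study the robust convex program

$$\mathrm{RCP}:\quad \min_{x\in X,\ \lambda}\ \lambda\quad\text{subject to}\quad g(x,\delta)\le\lambda,\quad \delta\in\Delta. \tag{1}$$

Here $X\subset\mathbb R^n$ is compact and convex, $\Delta\subset\mathbb R^m$ is compact, and $g:X\times\Delta\to[-1,1]$ is continuous and convex in $x$. We write $G(x)=\max_\delta g(x,\delta)$ and $\lambda^*=\min_XG$.

Calafiore and Campi [7] retain $N$ random constraints and prove that the resulting solution violates, on average, only a fraction $O(n/N)$ of all constraints. In their Section 5.3 they take $g(x,\delta)=\delta^TA(x)\delta$, with $\delta$ on the unit sphere. A semidefinite program is thereby replaced by a random linear program. They caution that the lower bound on $\lambda^*$ so obtained can be poor, particularly in high dimension.

### 1.1. Current solution approaches

For a single sampled program, sharp bounds on the violation probability are known [8]. General guarantees on the value require sample sizes exponential in $m$; see [14].

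Iterative methods usually add violated constraints to the current program [13, 15]. The general bounds for these methods are exponential in the dimension [5, 15]. Online learning needs a number of rounds of order $1/\varepsilon^2$ [4]. Clarkson's reweighting algorithm [10], applied to a fine grid on the sphere, needs $O(nm\log(1/\varepsilon))$ rounds. Localization methods such as [20] need a number of oracle calls proportional to the dimension of the space they search.

Sequences of linear programs that approximate a semidefinite program from the inside were proposed in [2]. A globally convergent version, with additional centering steps, is given in [18].

### 1.2. Resampled convex programs

In the semidefinite example the sampling distribution is chosen by the user, and nothing requires it to stay fixed. This suggests the following question.

> *If the sampled program may be solved several times, with the distribution revised in between, how many rounds are needed to reach the robust optimum?*

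We use the update of AdaBoost, with the line search of Schapire and Singer [19], and let the sampled program play the weak learner. The usual analysis of exponential weights gives a number of rounds linear in $m$. We show that the dependence is at most $\sqrt m$ for the two types of problem specified below. The additional ingredient is that the sampled solution is optimal for its sample, so that no decision of lower cost can have violation probability much smaller than $1/N$.

For eigenvalue problems we also show that no other way of choosing constraints from past solutions does better by more than a constant factor, in the range of Corollary 1. To our knowledge, neither bound was known.

The closest earlier algorithm is that of Renegar and Sondjaja [17]. They relax the semidefinite cone to a quadratic cone, move towards the relaxed solution, and halve the duality gap in $O(\sqrt m)$ iterations. Our Section 4 makes the same kind of move with a random polyhedral relaxation, and its analysis uses Karmarkar's potential [12]. Square-root dependence on the dimension also occurs in simulated annealing [11], which was related to interior-point methods in [1]. Our lower bound uses Nemirovski's device of hiding a chain of random directions [16].

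Section 2 states the main results, and Section 3 proves them. Section 4 treats semidefinite programs in standard form. Section 5 gives an example and Section 6 concludes.

## 2. Resampling approach to robust convex programming

We assume that (1) is of one of two types.

**(Q)** $\Delta$ is the unit sphere, $m\ge2$, and $g(x,\delta)=\delta^TA(x)\delta$, where $A(x)$ is symmetric and affine in $x$. Thus $G(x)=\lambda_{\max}(A(x))$.

**(C)** $\Delta$ is a convex body and $g$ is concave in $\delta$.

In both cases $\pi$ denotes the uniform probability on $\Delta$.

**Definition 1 (Sampled program).** Given $\delta^{(1)},\dots,\delta^{(N)}\in\Delta$, the program $\mathrm{SCP}_N$ minimizes $\lambda$ subject to $x\in X$ and $g(x,\delta^{(i)})\le\lambda$ for all $i$. Ties are broken lexicographically.

For type (Q) with polyhedral $X$, this is a linear program. If the $\delta^{(i)}$ are independent with any common law $P$, then Theorems 1 and 3 of [7] state that its solution $(\hat x,\hat\lambda)$ satisfies

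$$E\big[P\{\delta:g(\hat x,\delta)>\hat\lambda\}\big]\le\frac{n+1}{N+1}. \tag{2}$$

**Definition 2 (Resampling scheme).** Set $P_1=\pi$. In round $t$, draw $N$ independent samples from $P_t$ and let $(x_t,\lambda_t)$ solve $\mathrm{SCP}_N$. Put $f_t=g(x_t,\cdot)-\lambda_t$.

If $f_t\le0$ on $\Delta$, then $x_t$ is optimal and the scheme *terminates*. We then set $D_t=\infty$. Otherwise, let $s_t$ minimize $Z_t(s)=E_{P_t}e^{sf_t}$ over $s\ge0$, and set

$$D_t=-\log Z_t(s_t)\ge0,\qquad dP_{t+1}=e^{s_tf_t+D_t}\,dP_t. \tag{3}$$

With $B_t=\sum_{r\le t}s_r$, the decision after round $t$ is $\bar x_t=B_t^{-1}\sum_{r\le t}s_rx_r$. If $B_t=0$, or on termination, we take $\bar x_t=x_t$.

Each $\lambda_r$ is a lower bound on $\lambda^*$. Accuracy $\varepsilon$ is therefore certified at the time

$$\tau=\min\Big\{t:\ G(\bar x_t)-\max_{r\le t}\lambda_r\le\varepsilon\Big\}.$$

**Theorem 1.** *There are absolute constants $c_0$ and $C$ such that, for every problem of type (Q) or (C), every $N\ge c_0(n+1)$ and every $\varepsilon\in(0,1/2]$,*

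$$E\tau\le C\left(1+\frac{\sqrt{m\log N}}{\log\big(N/(n+1)\big)}\,\log\frac m\varepsilon\right). \tag{4}$$

We compare this with all schemes that use the same information.

**Definition 3 (Cutting scheme).** A cutting scheme for problems of type (Q) knows $m$ and $X$. In each round it selects a nonempty list of at most $N$ unit vectors. It is then told the solution $(x_t,\lambda_t)$ of the corresponding program and the whole matrix $A(x_t)$. After its last round it outputs a point of $X$. The selections and the output are arbitrary measurable, possibly randomized, functions of the previous answers.

This class contains Definition 2. It also contains eigenvector cutting-plane methods, with any rule for keeping or dropping cuts based on these answers, as long as each program has at most $N$ cuts.

**Theorem 2.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, $m\le N\le e^{m/48}$ and $e^{-\sqrt m}\le\varepsilon\le1/m$. Let $X$ be the unit simplex of $\mathbb R^n$, for a suitable $n\le m$. For every cutting scheme that uses at most*

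$$\frac1{56}\sqrt{\frac m{\log N}}\,\log\frac1\varepsilon$$

*rounds, there is a problem of type (Q) on which its output $x$ satisfies $G(x)>\lambda^*+\varepsilon$ with probability at least $1/3$.*

**Corollary 1.** *Let $m$ be sufficiently large, $m^2\le N\le e^{m/48}$ and $e^{-\sqrt m}\le\varepsilon\le1/m$. Consider cutting schemes that solve every problem of type (Q) with $n\le m$ to accuracy $\varepsilon$ with probability at least $3/4$. The least number of rounds of such a scheme is, within absolute constant factors,*

$$\sqrt{\frac m{\log N}}\,\log\frac1\varepsilon .$$

*Proof.* Here $N/(n+1)\ge N^{1/3}\ge c_0$ and $\log(m/\varepsilon)\le2\log(1/\varepsilon)$. Theorem 1 and Markov's inequality give the upper bound. Theorem 2 gives the lower bound. ∎

### 2.1. Discussion on main results

*2.1.1. Size of a round.* Theorem 1 allows $N$ to be a constant multiple of $n+1$, whatever the value of $m$. The expected number of rounds is then $O(\sqrt{m\log(n+1)}\,\log(m/\varepsilon))$. The constants in our proofs are large, and we have not tried to optimize them.

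*2.1.2. What is counted.* The theorems count sampled programs, with sampling and line search taken to be exact. We do not claim a better running time than interior-point methods. The law $P_t$ is log-concave for type (C) and a Bingham distribution for type (Q). In Section 4 it is Gaussian.

*2.1.3. Role of information.* Some restriction like that in Definition 3 is necessary for a lower bound. A scheme that already knows an optimal dual matrix obtains the value $\lambda^*$ in one round by submitting its eigenvectors; see [13].

## 3. Technical preliminaries and proofs of Theorems 1 and 2

### 3.1. Preliminaries

We use the following case of the moment comparison of Carbery and Wright [9]. There is an absolute constant $c_1\ge1$ such that, for every log-concave probability $\mu$ and every polynomial $\psi$ of degree at most two,

$$\|\psi\|_{L^6(\mu)}\le c_1\|\psi\|_{L^{1/2}(\mu)}. \tag{5}$$

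Put $p=1/(82c_1^2)$ and $c_0=16^{1/p}$. For $N\ge c_0(n+1)$, define

$$\kappa=\log N,\qquad \rho=\big((n+1)/N\big)^{p/4}\le\tfrac12 .$$

The first lemma is an inequality of Grünbaum's type. Its case (C) is classical.

**Lemma 1.** *Let $P$ have density proportional to $e^h$ with respect to $\pi$, where $h=\sum_r s_rg(x_r,\cdot)$ and $s_r\ge0$. If $f=g(x,\cdot)-\lambda$ is not constant, then $P\{f>E_Pf\}\ge p$.*

*Proof.* Let $\mu$ be log-concave, and let $\varphi$ be bounded and concave on its support. By Prékopa's theorem, $R(u)=\mu\{\varphi\ge u\}$ is log-concave. Since $\mu\{R(\varphi)\le y\}\le y$, Jensen's inequality gives $-\log R(E_\mu\varphi)\le E_\mu[-\log R(\varphi)]\le1$. Thus

$$\mu\{\varphi\ge E_\mu\varphi\}\ge1/e. \tag{6}$$

If $\varphi$ is not almost surely constant, then $R$ is positive, and hence continuous, near $E_\mu\varphi$. So (6) also holds for the event $\{\varphi>E_\mu\varphi\}$. This settles type (C).

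For type (Q), choose coordinates in which $h(\delta)=\sum_ih_i\delta_i^2$ and $h_m$ is the largest coefficient. Write $\delta=(y,\pm\sqrt{1-|y|^2})$. Let $\mu$ be the log-concave probability on the unit ball of $\mathbb R^{m-1}$ with density proportional to $\exp(-\sum_{i<m}(h_m-h_i)y_i^2)$. Put

$$w(y)=\frac{1-|y|^2}{E_\mu(1-|y|^2)} .$$

Under $P$ the sign is uniform and independent of $y$. The vector $y$ has density $w^{-1/2}/W$ with respect to $\mu$, where $W=E_\mu w^{-1/2}$.

The function $u\mapsto\mu\{w\ge u\}$ is log-concave and equals $1$ at $u=0$. By (6) it is at least $1/e$ at $u=1$. Hence $\mu\{w<u\}\le1-e^{-u}\le u$ on $[0,1]$. It follows that $E_\mu w^{-3/4}\le4$ and $W\le2$. Jensen's inequality gives $W\ge1$ and $E_\mu w^{1/2}\le1$.

Now write $f-E_Pf=\psi(y)\pm\sqrt{1-|y|^2}\,l(y)$, where $l$ is linear, $\psi$ has degree at most two, and $E_P\psi=0$. If $\psi\equiv0$, the probability to be bounded equals $1/2$. Otherwise it is at least $\frac12P\{\psi>0\}$. With norms taken under $\mu$, the Hölder and Cauchy–Schwarz inequalities give

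$$E_P\psi^2\le4^{2/3}\|\psi\|_6^2,\qquad \|\psi\|_{1/2}\le E_\mu\big[|\psi|w^{-1/2}\big]\,E_\mu w^{1/2}\le2E_P|\psi| .$$

Since $E_P\psi=0$, these bounds and (5) yield

$$P\{\psi>0\}\ge\frac{(E_P|\psi|)^2}{4E_P\psi^2}\ge\frac1{41c_1^2}=2p.\qquad∎$$

The next lemma uses the near-feasibility of the sampled solution.

**Lemma 2.** *Conditionally on the previous rounds, $E\,e^{-D_t/2}\le\rho$.*

*Proof.* Let $V=P_t\{f_t>0\}$, and suppose that the scheme does not terminate. Then $V>0$, because $P_t$ has full support. Also $f_t$ is not constant, because it is nonpositive at the samples. Hence $Z_t$ is strictly convex and tends to infinity, so $s_t$ is well defined.

The optimality conditions for $s_t$ are $E_{P_{t+1}}f_t\ge0$ and $s_tE_{P_{t+1}}f_t=0$. The first condition and Lemma 1 give $V':=P_{t+1}\{f_t>0\}\ge p$. The second condition and (3) show that $D_t$ is the relative entropy of $P_{t+1}$ with respect to $P_t$. Passing to the partition generated by $\{f_t>0\}$ can only decrease relative entropy, so

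$$D_t\ge V'\log(1/V)-\log2\ge p\log(1/V)-\log2 .$$

Thus $e^{-D_t/2}\le\sqrt2\,V^{p/2}$, and this also holds on termination. By Jensen's inequality and (2), the expectation is at most $\sqrt2\rho^2\le\rho$. ∎

We now use the optimality of the sampled solution. Define

$$I_t(\lambda)=\sup_{x\in X,\ s\ge0}\ -\log E_{P_t}e^{s(g(x,\cdot)-\lambda)},\qquad K_t=I_t(\lambda_t)\ge0 .$$

**Lemma 3.** *Conditionally on the previous rounds, $E\,e^{K_t/2}\le2\sqrt N$.*

*Proof.* The function $I_t$ is determined by the previous rounds. It is a supremum of nondecreasing affine functions. For $k\ge0$, the set $\{I_t>k\}$ is therefore an open half-line $(\ell,\infty)$.

Fix $\lambda>\ell$. By Markov's inequality, some $x\in X$, independent of the current samples, has $P_t\{g(x,\cdot)>\lambda\}\le e^{-k}$. The pair $(x,\lambda)$ is then feasible for $\mathrm{SCP}_N$ with probability at least $1-Ne^{-k}$. In that event $\lambda_t\le\lambda$.

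Letting $\lambda\downarrow\ell$ gives $\Pr\{K_t>k\}\le Ne^{-k}$. Hence $Ee^{K_t/2}\le\int_0^\infty\min(1,N/y^2)\,dy=2\sqrt N$. ∎

The next lemma is deterministic. Its second inequality is the familiar volume estimate for continuous exponential weights; compare [6].

**Lemma 4.** *Suppose that the scheme does not terminate in rounds $1,\dots,T$. Then, for every $t\le T$,*

$$\sum_{r=t}^Ts_r(\lambda_r-\lambda_t)\ge\sum_{r=t}^TD_r-K_t . \tag{7}$$

*Moreover,*

$$\sum_{r=1}^Ts_r\big(G(\bar x_T)-\lambda_r\big)+\sum_{r=1}^TD_r\le m\log\big(23(1+B_T)\big). \tag{8}$$

*Proof.* Let all sums run over $t\le r\le T$. By (3),

$$\log E_{P_t}\exp\sum s_r\big(g(x_r,\cdot)-\lambda_t\big)=\sum s_r(\lambda_r-\lambda_t)-\sum D_r .$$

By convexity, the exponent on the left is at least $s(g(x,\cdot)-\lambda_t)$, where $s=\sum s_r$ and $x\in X$ is the weighted average of the $x_r$. (If $s=0$, any $x$ will do.) The left side is therefore at least $-K_t$, which proves (7).

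Next put $B=B_T$ and $h=\sum_{r\le T}s_rg(x_r,\cdot)$. Then $|h|\le B$, $\max h\ge B\,G(\bar x_T)$, and

$$\log E_\pi e^h=\sum_{r\le T}(s_r\lambda_r-D_r).$$

Let $\delta^*$ maximize $h$, and let $\theta=1/(1+B)$. We claim that $h\ge\max h-2\theta B\ge\max h-2$ on a set of $\pi$-measure at least $(\theta/3)^m$.

For type (C), take the set $(1-\theta)\delta^*+\theta\Delta$. For type (Q), take the cap $|\delta-\delta^*|\le\theta$. The sphere is covered by at most $(3/\theta)^m$ caps of this radius. Since $\delta^*$ is a leading eigenvector of the form $h$, we have $h\ge\max h-2B\theta^2$ on this cap.

Consequently $\log E_\pi e^h\ge\max h-2-m\log(3(1+B))$. As $3e^2<23$, (8) follows. ∎

Finally, divide the rounds into consecutive blocks of length

$$J=\left\lceil\frac{\log(16N^2)}{\log(1/\rho)}\right\rceil=O\!\left(\frac{\kappa}{\log(N/(n+1))}\right). \tag{9}$$

Note that $J\le5+2\log_2N\le N$. Block $b$ consists of rounds $(b-1)J+1,\dots,bJ$. Call it *good* if $b\ge2$, $bJ<\tau$, and

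$$\sum_{r=t+1}^{bJ}D_r\ge K_t+\kappa\qquad\text{for all }1\le t\le(b-1)J. \tag{10}$$

**Lemma 5.** *If every realization has at most $M$ good blocks, then $E\tau\le2J(M+2)$.*

*Proof.* Let $\tau'=\min(\tau,T)$ for a fixed $T$, and let $t<t'$. Markov's inequality and successive conditioning with Lemmas 2 and 3 give

$$\Pr\Big\{t'<\tau',\ \sum_{r=t+1}^{t'}D_r<K_t+\kappa\Big\}\le2N\rho^{\,t'-t}\Pr\{\tau'\ge t\}.$$

Let $M'$ count the blocks $b\ge2$ with $bJ<\tau'$ that are not good. Summing over $t\ge1$ and $t'\ge t+J$ gives

$$EM'\le4N\rho^JE\tau'\le\frac{E\tau'}{4J}.$$

Since $\tau'\le J(M+M'+2)$, we obtain $E\tau'\le\frac43J(M+2)$. Let $T\to\infty$. ∎

### 3.2. Proof of Theorem 1

Put $L=2\log(20m/\varepsilon)$ and $\gamma_r=\lambda^*-\lambda_r\in[0,2]$. If $T<\tau$, then (8) gives

$$\varepsilon B_T\le m\log\big(23(1+B_T)\big)\le3.2\,m\sqrt{1+B_T}.$$

Hence $\varepsilon(1+B_T)\le4m\sqrt{1+B_T}$. Using (8) once more, we find that for $T<\tau$,

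$$1+B_T\le\frac{16m^2}{\varepsilon^2},\qquad\sum_{r\le T}s_r\gamma_r+\sum_{r\le T}D_r\le mL. \tag{11}$$

Suppose first that $\kappa>m$. By (11) and Lemma 2, $\Pr\{\tau>T\}\le e^{mL/2}\rho^T$. Therefore $E\tau\le3+mL/(2\log(1/\rho))$. Since $m\le\sqrt{m\kappa}$, this implies (4).

Suppose now that $\kappa\le m$. Let $\Gamma_b=\min_{r\le bJ}\gamma_r$, and let $\sigma_b$ be the sum of the $s_r$ in block $b$.

For a good block, choose $t\le(b-1)J$ with $\gamma_t=\Gamma_{b-1}$. Inequalities (7) and (10) give $\sum_{r=t}^{bJ}s_r(\Gamma_{b-1}-\gamma_r)\ge\kappa$. The terms that precede block $b$ are nonpositive, so

$$\sigma_b\,(\Gamma_{b-1}-\Gamma_b)\ge\kappa. \tag{12}$$

Thus a good block cannot both take short steps and make little progress in the lower bound.

By (11) and (12), every good block has $\Gamma_{b-1}\ge\varepsilon^2/(16m^2)$. Discard the last good block. Since $\Gamma$ is nonincreasing, each remaining good block also has $\Gamma_b\ge\varepsilon^2/(16m^2)$. For these blocks put $u_b=\log(\Gamma_{b-1}/\Gamma_b)$. Then

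$$\sum_bu_b\le L,\qquad\sum_b\sigma_b\Gamma_b\le mL,\qquad\sigma_b\Gamma_b\,(e^{u_b}-1)\ge\kappa .$$

At most $L$ of these blocks have $u_b>1$. Each of the others satisfies $\sqrt{\sigma_b\Gamma_bu_b}\ge\sqrt{\kappa/2}$. By the Cauchy–Schwarz inequality, the sum of these square roots is at most $L\sqrt m$.

The number of good blocks is therefore at most

$$1+L+L\sqrt{2m/\kappa}=O\big(L\sqrt{m/\kappa}\big).$$

Lemma 5 and (9) now give (4). ∎

### 3.3. Proof of Theorem 2

We construct two problems that the scheme is unlikely to distinguish and that have no common approximate solution. Both satisfy $\|A(x)\|\le8$, and we divide by $8$ at the end.

*The two problems.* Put

$$\alpha=\sqrt{\frac{12\log N}m}\le\frac12,\qquad q=1-\alpha,\qquad T=\Big\lfloor\frac{\log(1/\varepsilon)}{16\alpha}\Big\rfloor,\qquad n=T+\lceil1/\alpha\rceil .$$

For large $m$ we have $1\le T\le m/16$ and $n\le m$. Since $16\sqrt{12}<56$, we may assume that the scheme uses exactly $T$ rounds.

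Let $v_1,\dots,v_n$ be a uniformly random orthonormal system in $\mathbb R^m$. Define

$$\zeta=\Big(\sum_{j=1}^nq^j\Big)^{-1}\ge\alpha,\qquad a_j=\zeta q^{2j},\qquad\Theta_t=\sum_{j=1}^tq^{-j},\qquad A_j=q^jv_jv_j^T-a_jI .$$

Note that $\sum_{j\le n}q^{-j}a_j=1$. Problem I has $A(x)=\sum_jx_jA_j$. Problem II is obtained from it by replacing $A_j$ with $8I$ for every $j>T$.

*A round reveals at most one direction.* Let $t\le T$, and suppose that every submitted vector $\delta$ satisfies

$$(v_t^T\delta)^2\le\alpha^2\Big(1-\sum_{j<t}(v_j^T\delta)^2\Big). \tag{13}$$

We claim that, in both problems, every optimal $x$ of the sampled program is supported on $\{1,\dots,t\}$.

Set $y_j=q^{-j}$ for $j<t$, and $y_t=q^{-t}/\alpha^2$. By (13),

$$\begin{aligned}\sum_{j\le t}y_j\big(\delta^TA_j\delta+a_{t+1}\big)&\le\Big(1-\sum_{j<t}q^{-j}a_j\Big)+a_{t+1}\Theta_{t-1}-y_t(a_t-a_{t+1})\\&\le\frac{\zeta q^t}\alpha\,\big(1+q^3-(1+q)\big)<0 .\end{aligned}$$

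Normalizing $y$ shows that the program restricted to the first $t$ variables has a value $\lambda'<-a_{t+1}$. In both problems, each variable of index $j>t$ has coefficient at least $-a_{t+1}$ in every constraint. A point with mass $\xi>0$ on those variables therefore has value at least $(1-\xi)\lambda'-\xi a_{t+1}>\lambda'$. This proves the claim.

Consider an auxiliary run in which round $t$ is always answered by the program restricted to the first $t$ variables. In this run, the vectors submitted in round $t$ depend only on $v_1,\dots,v_{t-1}$ and the randomness of the scheme. Conditionally on these, $v_t$ is uniform on the unit sphere of a space of dimension $d\ge m/2$.

On such a sphere, a cap $\{v:v^Te\ge\alpha\}$ with $|e|=1$ has measure at most $e^{-d\alpha^2/2}$ [3, Lemma 2.2]. So a given vector violates (13) with probability at most $2e^{-m\alpha^2/4}=2N^{-3}$. At most $NT\le N^2$ vectors are submitted in all.

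With probability at least $1-2/N\ge2/3$, therefore, (13) holds throughout. By the claim and induction on $t$, the actual runs on Problems I and II then both coincide with the auxiliary run. In particular, they have the same output $x$.

*No output serves both problems.* Let $\xi=\sum_{j>T}x_j$ and $\nu=\max_jq^jx_j$. In Problem I,

$$G(x)=\nu-\sum_ja_jx_j=\sum_ja_j(\nu q^{-j}-x_j)\ge a_n(\nu\Theta_n-1).$$

Every term of the last sum is nonnegative, and all terms vanish when $x_j=q^{-j}/\Theta_n$. Hence $\lambda^*=0$.

If $\xi\le1/4$, then $\nu\Theta_T\ge3/4$. Since $\Theta_n\ge q^{-(n-T)}\Theta_T\ge2\Theta_T$, the error in Problem I is at least $a_n/2$.

If $\xi>1/4$, then in Problem II we have $G(x)\ge8\xi>2$, while the first vertex of the simplex has value at most $1$. The error then exceeds $1$, and hence exceeds $a_n/2$.

Finally, $q\ge e^{-2\alpha}$, $\alpha\lceil1/\alpha\rceil\le3/2$ and $\alpha\ge\sqrt\varepsilon$. Thus

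$$a_n\ge\alpha e^{-4\alpha n}\ge e^{-6}\varepsilon^{3/4}.$$

After division by $8$, the error in one of the two problems is at least $a_n/16$. This exceeds $\varepsilon$ for large $m$, because $\varepsilon\le1/m$.

The two failure probabilities, averaged over the $v_j$, thus add up to at least $2/3$. For some choice of the $v_j$, one of them is at least $1/3$. ∎

## 4. Extension: semidefinite programs in standard form

We return to the program of [7, Section 5.3], written as

$$\mathrm{SDP}:\quad\min_{x\in\mathbb R^n}c^Tx\quad\text{subject to}\quad S(x)\succeq0 .$$

Here $c\ne0$, the symmetric $m\times m$ matrix $S(x)$ is affine in $x$, and the optimal value $\lambda^*$ is finite. We assume that a point $x_1$ with $S(x_1)\succ0$ and a number $\lambda_0<\lambda^*$ are given. In this section $x_t$ denotes the current strictly feasible point. We put $S_t=S(x_t)$ and $u_t=c^Tx_t$.

In round $t$, draw $z_1,\dots,z_N$ independently from $\mathcal N(0,S_t^{-1})$. Let $\lambda_t$ be the value of the linear program

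$$\min_x c^Tx\quad\text{subject to}\quad z_i^TS(x)z_i\ge0,\quad i=1,\dots,N .$$

This program may be unbounded. To cover that case, substitute $x=x_t+d/\omega$ and solve

$$\min\omega\quad\text{subject to}\quad\omega\ge0,\quad c^Td=-1,\quad z_i^T\big(\omega S_t+S(d)-S(0)\big)z_i\ge0\ \ \text{for all } i. \tag{14}$$

Program (14) always has a solution. Let $(d_t,\omega_t)$ be the one with least $|d|$. Then $\lambda_t=u_t-1/\omega_t$, where $1/0=\infty$. Put $U_t=\omega_tS_t+S(d_t)-S(0)$.

If $U_t\succeq0$, then $\omega_t>0$, the point $x_t+d_t/\omega_t$ is optimal, and the scheme terminates. Otherwise, let $s_t\ge0$ maximize $\det(S_t+sU_t)$ subject to $S_t+sU_t\succ0$, and set

$$x_{t+1}=x_t+\frac{s_td_t}{1+s_t\omega_t},\qquad\text{so that}\qquad S_{t+1}=\frac{S_t+s_tU_t}{1+s_t\omega_t}\succ0 .$$

The quality of the starting point is measured by Karmarkar's potential. For real $\ell\le\lambda^*$, define

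$$\Phi_\ell(x)=\tfrac m2\log(c^Tx-\ell)-\tfrac12\log\det S(x),$$

$$I_t(\ell)=\sup\{\Phi_\ell(x_t)-\Phi_\ell(x):\ S(x)\succ0,\ c^Tx<u_t\}\ge0 .$$

Put $K_0=I_1(\lambda_0)$. This number is finite if the feasible points of cost at most $u_1$ form a bounded set. It is zero if $x_1$ minimizes $\Phi_{\lambda_0}$.

**Theorem 3.** *Under the assumptions of this section, let $N\ge c_0(n+1)$, $\varepsilon\in(0,1)$ and $K_0<\infty$. Let $\tau$ be the first round $t$ in which the scheme terminates or*

$$u_{t+1}-\max_{0\le r\le t}\lambda_r\le\varepsilon\,(u_1-\lambda_0).$$

*Then, for an absolute constant $C$,*

$$E\tau\le C\,\frac{\log N+K_0+\sqrt{m\log N}\,\log(1/\varepsilon)}{\log\big(N/(n+1)\big)} .$$

*Proof.* We first check Lemmas 2 and 3 in the present setting. With $f_t(z)=-\frac12z^TU_tz$, we have

$$Z_t(s)=\big(\det S_t/\det(S_t+sU_t)\big)^{1/2}$$

as long as $S_t+sU_t\succ0$. Thus $s_t$ is again the minimizer of $Z_t$, and we define $D_t$ as before. The tilted law is Gaussian. By (5), a nonzero centered quadratic polynomial is positive under it with probability at least $1/(4c_1^2)\ge p$. The bound (2) applies to (14), which has $n+1$ variables. The proof of Lemma 2 therefore carries over.

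For $t\ge1$, put $K_t=I_t(\lambda_t)$, with $K_t=0$ if $\lambda_t=-\infty$. The function $I_t$ is a supremum of continuous increasing functions of $\ell$. So, for $k\ge0$, the set $\{I_t>k\}$ is empty or an interval $(\ell_k,\lambda^*]$ with $\ell_k\ge-\infty$.

For $\ell$ in this interval, choose an admissible $x$ with $\Phi_\ell(x_t)-\Phi_\ell(x)>k$. Write $x=(x_t+sy)/(1+s)$, where $c^Ty=\ell$ and $1+s=(u_t-\ell)/(c^Tx-\ell)$. Then

$$E\,e^{-\frac s2z^TS(y)z}=\Big(\frac{\det S_t}{\det((1+s)S(x))}\Big)^{1/2}=e^{\Phi_\ell(x)-\Phi_\ell(x_t)}<e^{-k}.$$

Hence $y$ satisfies all sampled constraints, and $\lambda_t\le\ell$, with probability at least $1-Ne^{-k}$. Lemma 3 follows as before. Lemma 5 uses only Lemmas 2 and 3, so it remains to count good blocks.

If $\lambda_r\le\ell\le\lambda^*$, then $\omega_r(u_r-\ell)\le1$. This gives $(1+s_r\omega_r)(u_{r+1}-\ell)\le u_r-\ell$, and therefore

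$$\Phi_\ell(x_{r+1})\le\Phi_\ell(x_r)-D_r. \tag{15}$$

Consider a good block $b$. Let $x$ and $x'$ be the points before and after it, with costs $u$ and $u'$. Let $\ell$ and $\ell'$ be the best lower bounds before and after it. Choose $t\le(b-1)J$ with $\ell=\lambda_t$, and put $t_1=\max(t,1)$. By (15) and the definition of $K_t$,

$$\Phi_\ell(x)\le\Phi_\ell(x_{t_1})-\sum_{r=t_1}^{(b-1)J}D_r,\qquad\Phi_\ell(x')\ge\Phi_\ell(x_{t_1})-K_t,$$

$$\Phi_{\ell'}(x')\le\Phi_{\ell'}(x)-\sum_{r=(b-1)J+1}^{bJ}D_r .$$

When these three inequalities are combined, the determinants cancel:

$$\frac m2\log\frac{(u'-\ell)(u-\ell')}{(u-\ell)(u'-\ell')}\ge\sum_{r=t_1}^{bJ}D_r-K_t. \tag{16}$$

If $t\ge1$, the right side is at least $\kappa$ by (10). Inequality (10) also shows that the $D_r$ within each good block add up to at least $\kappa$. So the right side is at least $\kappa$ for $t=0$ as well, except possibly in the first $\lceil K_0/\kappa\rceil$ good blocks.

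For any later good block, let $\theta=(u'-\ell')/(u-\ell)\le1$ be the factor by which the gap shrinks. The two factors in the numerator of (16) add up to $(1+\theta)(u-\ell)$. Hence

$$e^{2\kappa/m}\le\frac{(1+\theta)^2}{4\theta}=\cosh^2\!\big(\tfrac12\log\theta\big)\le e^{(\log\theta)^2/4},$$

that is, $\theta\le e^{-\sqrt{8\kappa/m}}$. The gap never increases, so the number of good blocks is at most

$$\lceil K_0/\kappa\rceil+\sqrt{m/(8\kappa)}\,\log(1/\varepsilon).$$

Lemma 5 and (9) complete the proof. ∎

## 5. An example

The scheme of Section 4 can be computed in closed form on a problem with one variable. Let $m$ be even, and minimize $x$ subject to

$$S(x)=\mathrm{diag}(xI_{m/2},\,I_{m/2})\succeq0 .$$

The optimal value is $0$. At a point $x_t>0$, the sampled linear program has solution $-r_tx_t$. Here $r_t$ is the minimum of $N$ independent ratios, each of two independent $\chi^2_{m/2}$ variables.

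Suppose that $r_t<1$, and put $\sigma=s\omega_t$. The line search maximizes $(1-\sigma r_t)(1+\sigma)$, which gives $\sigma=(1-r_t)/(2r_t)$ and

$$x_{t+1}=r_tx_t .$$

For fixed $N$ and $m\to\infty$, the central limit theorem shows that $-\sqrt{m/8}\,\log r_t$ converges in law to the maximum of $N$ standard normal variables. This maximum is close to $\sqrt{2\log N}$ for large $N$. In this regime, a round multiplies the error by about $\exp(-4\sqrt{\log N/m})$, which is the order of contraction found in the proof of Theorem 3.

## 6. Conclusions

The bound (2) controls only the measure of the violated constraints. Combined with exponential resampling, it solves bounded eigenvalue problems and convex–concave problems to certified accuracy. The number of rounds grows like the square root of the dimension of the uncertainty, up to logarithmic factors. For eigenvalue problems, in the range of Corollary 1, this number is optimal within a constant factor among all cutting schemes.

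Two questions remain open. We have no matching lower bound for type (C). We also do not know whether the factor $\sqrt{\log N}$ in (4) is necessary when $N$ is only a constant multiple of $n$.
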